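\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\done}{\begin{flushright}$\blacksquare$\end{flushright}}
\newcommand{\E}{\textnormal{E}}
\newcommand{\re}{\textnormal{Re}}
\begin{document}

\title{Recovery of Circular Probability Distributions via Scattered Fourier Coefficients and its Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that every dyadic arc of $S^1$ is stretched onto the whole circle, and that only the mean resultant of the conditional distribution on the arc is recorded. These are the scattered Fourier coefficients of Basu and Sengupta. We prove that they determine every probability distribution on $S^1$, although the masses of the arcs have been discarded. The recovery is Lipschitz stable in the Wasserstein distance, with an absolute constant. Halving is essential: if each arc is cut into three or more equal parts, two different $C^\infty$ densities can have the same coefficients. Relative to any doubling distribution, we also show that a weighted sum of squares of the coefficients is equivalent to the Kullback--Leibler divergence, and that a pointwise sum of squares diverges exactly on the singular part. The last result strengthens a theorem of Orponen by replacing all Lipschitz test functions with one sine and one cosine.
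\end{abstract}

\section{Introduction}
Let $P$ be a Borel probability measure on the circle $S^1=\mathbb{R}/\mathbb{Z}$, which we identify with $[0,1)$. For $k\ge0$ let $\mathcal{D}_k$ be the partition into the dyadic arcs $[j2^{-k},(j+1)2^{-k})$. For $A\in\mathcal{D}_k$ put
\begin{equation}\label{def}
e_A(x)=e^{2\pi i2^kx},\qquad r_A(P)=\frac{1}{P(A)}\int_Ae_A\,dP,
\end{equation}
with $r_A(P)=0$ when $P(A)=0$.

Basu and Sengupta (2012) \cite{Basu} introduced these numbers, for the empirical distribution, in the appendix of their paper on Fourier splines. They called them scattered Fourier coefficients and proposed to use them in place of the data when looking for local features. Their global method rests on a one-to-one correspondence between the data and the ordinary trigonometric moments. The corresponding question for the scattered coefficients does not seem to have been raised: \emph{does the array $(r_A(P))$ determine $P$?}

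Three lines of earlier work bear on this question, viz., conditional means, systems of dilates and translates, and square functions.

\subsection{Conditional Means}
Let $A^-$ and $A^+$ be the left and right halves of $A$. A distribution is determined by its splitting ratios
\begin{equation}
t_A=P(A^+)/P(A).
\end{equation}
This fact underlies P\'olya tree priors (Ferguson (1974) \cite{Ferguson}) and the product formula of Fefferman, Kenig and Pipher (1991) \cite{FKP}. A distribution is also determined by its conditional means $m_A$, since $m_A=(1-t_A)m_{A^-}+t_Am_{A^+}$ can be solved for $t_A$. For characterizations of this kind see Ruiz and Navarro (1996) \cite{Ruiz} and Hill and Monticino (1998) \cite{Hill}. They average the same function over every interval. In (\ref{def}) the frequency doubles from an arc to its halves, so no such identity is available.

\subsection{Systems of Dilates and Translates}
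The unnormalized integrals $\int_Ae_Af\,dx$ are the coefficients of $f$ against the dyadic dilates and translates of one function. Conditions for such a system to be a Riesz basis, or to be equivalent to the Haar system, are given by Terekhin (2002, 2016) \cite{Ter1,Ter2} and by Astashkin and Terekhin (2018) \cite{Ast}. For dilates alone see Hedenmalm, Lindqvist and Seip (1997) \cite{HLS}. The dyadic theory concerns the linearization of our problem at the uniform distribution. The map $P\mapsto(r_A(P))$ itself is nonlinear, and $P$ may be singular.

\subsection{Square Functions}
For two measures $P$ and $P'$, let $\alpha(A)$ be a Wasserstein distance between their rescaled conditional distributions on $A$. Orponen (2019) \cite{Orponen} considered a doubling $P$ and a non-atomic $P'$. He proved that $\sum_{A\ni x}\alpha(A)^2$ is finite almost everywhere for the absolutely continuous part of $P'$, and infinite almost everywhere for its singular part. This is the closest earlier result that we know. The number $\alpha(A)$ is a supremum over Lipschitz test functions, and it dominates a constant multiple of $|r_A(P')-r_A(P)|$.

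\subsection{Focus on the Scattered Coefficients}
Among finitely supported distributions the question is easy. The conditional distributions are known on arcs small enough to hold a single point. Once they are known on $A^-$ and $A^+$, the number $r_A$ gives $t_A$, and one works upwards. For a general distribution there is no last level from which to start, and the upward step can magnify errors without bound. To illustrate, take $0<\epsilon<1/2$ and
\begin{equation}\label{wrap}
P=(1-t)\delta_0+t\delta_{1-\epsilon},\qquad 0<t<1.
\end{equation}
Only the coefficient of the whole circle depends on $t$, and it varies by at most $2\pi\epsilon$. This degeneracy can recur at infinitely many levels. For partitions into thirds we shall use it to destroy uniqueness. For partitions into halves we show that its effect on Lipschitz test functions decays geometrically, at a rate which does not depend on $P$.

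The plan of the article is the following. Section 2 constructs an expansion of Lipschitz functions adapted to an arbitrary distribution. Section 3 deduces the main result, the uniqueness and stability statement of Theorem \ref{main}. Section 4 treats the Kullback--Leibler divergence and local features. Section 5 shows that neither three parts per arc nor one real number per arc will do. Discussions and the conclusion form Sections 6 and 7.

\section{Expansion in Centred Local Harmonics}
Fix any distribution $P$. Throughout the article $\rho=15/16$, and $C$ denotes an absolute constant which may change from line to line.

\subsection{Balancing the Two Halves of an Arc}
Let $Q_A$ be the conditional distribution of $P$ on $A$. If $P(A)=0$, let $Q_A$ be uniform on $A$. In both cases $r_A(P)=Q_A(e_A)$, and $Q_A$ is a convex combination of $Q_{A^-}$ and $Q_{A^+}$. We write
\[
[f]_A=\bigl(f-Q_A(f)\bigr)I_A,
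\]
where $I_A$ is the indicator of $A$. Call a real function $g$ \emph{$K$-expandable on $A$} if
\begin{equation}\label{exp}
g=\sum_{B\subseteq A}\re\bigl(c_B[e_B]_B\bigr),\qquad |c_B|\le K\rho^{\,j}\ \textnormal{ when }|B|=2^{-j}|A|.
\end{equation}
The sum is over dyadic arcs. It converges absolutely and uniformly, because each point lies in one arc of each level.

Let $z\in[-1,1)$ be the increasing affine coordinate on $A$, and let $w$ be the same coordinate on $A^\pm$. Then
\begin{equation}\label{coord}
e_A=-e^{i\pi z},\qquad z=\frac{w\pm1}{2},\qquad \sin\pi z=\pm\cos\frac{\pi w}{2}.
\end{equation}
In particular, $a\cos\pi z+b\sin\pi z=\re(c\,e_A)$ with $|c|^2=a^2+b^2$. We shall also use the elementary identities
\begin{equation}\label{trig}
\cos\frac{\pi w}{2}=\frac{\sin\pi w}{2\sin(\pi w/2)}
=\frac{1+\cos\pi w}{2}+\frac12\tan\frac{\pi w}{4}\,\sin\pi w .
\end{equation}

\begin{proposition}\label{balance}
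Let $f$ be a real measurable function with $|f|\le K|\sin\pi z|$ on $A$. There is a $\beta\in[-K,K]$ such that $\psi=f-\beta\sin\pi z$ satisfies
\[
[\psi]_A=[\psi]_{A^-}+[\psi]_{A^+}.
\]
\end{proposition}
\begin{proof}
The sine is non-positive on $A^-$ and non-negative on $A^+$. Hence
\begin{equation}\label{sA}
s_A:=Q_{A^+}(\sin\pi z)-Q_{A^-}(\sin\pi z)=Q_{A^+}(|\sin\pi z|)+Q_{A^-}(|\sin\pi z|),
\end{equation}
and so $|Q_{A^+}(f)-Q_{A^-}(f)|\le Ks_A$. Choose $\beta\in[-K,K]$ with $Q_{A^+}(f)-Q_{A^-}(f)=\beta s_A$. Then $Q_{A^+}(\psi)=Q_{A^-}(\psi)$, and $Q_A(\psi)$ has the same value.
\done
\end{proof}

The bound on $\beta$ holds however small $s_A$ is. This suggests a division of labour. On each arc the cosine will make the remainder vanish at the midpoint, and the sine will then balance the two halves. We have to show that the remainders decay.

\subsection{Decay of the Remainders}
We use Cauchy's method of majorants. Let $p(z)=\sum_{n\ge1}p_nz^n$ have non-negative coefficients, with $p(1)<\infty$. For a real series $q(z)=\sum_{n\ge1}q_nz^n$, write $q\prec p$ if $|q_n|\le p_n$ for all $n$. Define
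\begin{equation}\label{M}
Mp(w)=\frac{p(\frac{1+w}{2})-p(\frac12)}{2\sin(\pi w/2)}-\frac{p'(\frac12)}{2\pi}
+\frac{p(\frac12)+p(1)}{2}\tan\frac{\pi w}{4}.
\end{equation}

\begin{proposition}\label{decay}
The series $Mp$ has non-negative coefficients and no constant term. Moreover,
\begin{equation}\label{loss}
Mp(1)=p(1)-\frac{p'(\frac12)}{2\pi},
\end{equation}
and $M^jp(1)\le\rho^{\,j-1}p(1)$ for all $j\ge0$.
\end{proposition}
\begin{proof}
The functions $w/\sin(\pi w/2)$ and $\tan(\pi w/4)$ have non-negative Taylor coefficients and radius of convergence $2$. The series $\{p(\frac{1+w}{2})-p(\frac12)\}/w$ has non-negative coefficients and converges at $w=1$. The middle term of (\ref{M}) removes the constant term of the first. This proves the first assertion, and putting $w=1$ gives (\ref{loss}).

From the last term of (\ref{M}) alone,
\[
(Mp)'(\tfrac12)\ge(Mp)'(0)\ge\frac{\pi}{8}\,p(1)\ge\frac{\pi}{8}\,Mp(1).
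\]
Applying (\ref{loss}) to $Mp$ gives $M^2p(1)\le\frac{15}{16}Mp(1)$. We iterate this and use $Mp(1)\le p(1)$.
\done
\end{proof}

\begin{theorem}\label{series}
If $q\prec p$, then $[q(z)\sin\pi z]_A$ is $2p(1)$-expandable on $A$.
\end{theorem}
\begin{proof}
To each arc $B$ lying $j$ levels below $A$ we attach a series $q_B\prec M^jp$, starting from $q_A=q$. Suppose that $q_B$ is given, and let $z$ and $w$ now denote the coordinates on $B$ and $B^\pm$. By Proposition \ref{balance} there is a $\beta_B$ with $|\beta_B|\le M^jp(1)$ such that
\begin{equation}\label{split}
\psi_B=(q_B(z)-\beta_B)\sin\pi z\quad\textnormal{satisfies}\quad[\psi_B]_B=[\psi_B]_{B^-}+[\psi_B]_{B^+}.
\end{equation}
Put $\theta_\pm=q_B(\pm\frac12)-\beta_B$ and define
\[
q_{B^\pm}(w)=\pm\left\{\frac{q_B(\frac{w\pm1}{2})-q_B(\pm\frac12)}{2\sin(\pi w/2)}
-\frac{q_B'(\pm\frac12)}{2\pi}+\frac{\theta_\pm}{2}\tan\frac{\pi w}{4}\right\}.
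\]
This series has no constant term. The binomial theorem gives
\[
q_B(\tfrac{w\pm1}{2})-q_B(\pm\tfrac12)\prec M^jp(\tfrac{1+w}{2})-M^jp(\tfrac12),
\]
and also $|\theta_\pm|\le M^jp(\frac12)+M^jp(1)$. Comparison with (\ref{M}) shows that $q_{B^\pm}\prec M^{j+1}p$, so the construction continues.

On $B^\pm$ we have, by (\ref{coord}),
\[
\psi_B=\pm\bigl\{q_B(z)-q_B(\pm\tfrac12)\bigr\}\cos\frac{\pi w}{2}\pm\theta_\pm\cos\frac{\pi w}{2}.
\]
Apply the first identity of (\ref{trig}) to the first term and the second identity to the second term. Centring removes constants, and we get
\begin{equation}\label{step}
[\psi_B]_{B^\pm}=\left[\pm\frac{\theta_\pm}{2}\cos\pi w+\Bigl(\beta_{B^\pm}\pm\frac{q_B'(\pm\frac12)}{2\pi}\Bigr)\sin\pi w\right]_{B^\pm}+[\psi_{B^\pm}]_{B^\pm}.
\end{equation}
The coefficient of the cosine is at most $M^jp(1)$ in modulus. By (\ref{loss}), that of the sine is at most
\[
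M^{j+1}p(1)+\frac{(M^jp)'(\frac12)}{2\pi}=M^jp(1).
\]
Thus the first term on the right of (\ref{step}) is $\re(c_{B^\pm}[e_{B^\pm}]_{B^\pm})$, where
\[
|c_{B^\pm}|\le\sqrt2\,\rho^{\,j-1}p(1)\le2\rho^{\,j+1}p(1).
\]

Now start from $[q\sin\pi z]_A=\beta_A[\sin\pi z]_A+[\psi_A]_A$, where $|\beta_A|\le p(1)$, and apply (\ref{split}) and (\ref{step}) repeatedly. After $j$ levels the remainder is the sum of $[\psi_B]_B$ over the arcs of that level. It is bounded by $4M^jp(1)$, which tends to $0$.
\done
\end{proof}

\subsubsection{Remark :} By (\ref{coord}), (\ref{trig}) and Theorem \ref{series} with $q=p=\frac12\tan(\pi w/4)$,
\begin{equation}\label{sine}
[\sin\pi z]_{A^\pm}\ \textnormal{ is $\tfrac32$-expandable on }A^\pm .
\end{equation}

\subsection{Lipschitz Functions}
\begin{theorem}\label{lip}
For every distribution $P$ and every real $1$-Lipschitz function $\phi$ on $S^1$ there are complex numbers $c_A$, with $|c_A|\le C\rho^k$ for $A\in\mathcal{D}_k$, such that
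\[
\phi-\int\phi\,dP=\sum_{k\ge0}\sum_{A\in\mathcal{D}_k}\re\bigl\{c_A\bigl(e_A-r_A(P)\bigr)\bigr\}I_A
\]
uniformly on $S^1$.
\end{theorem}
\begin{proof}
We follow the Faber--Schauder decomposition. On $A$, let $\phi_A$ be $\phi$ minus its linear interpolant at the endpoints of $A$. Then $\phi_A$ is $2$-Lipschitz and $|\phi_A|\le|A|$. For the whole circle the interpolant is constant, so the function to be expanded is $[\phi_{S^1}]_{S^1}$.

Let $a_A$ be the value of $\phi_A$ at the midpoint, and put
\[
f=\phi_A-a_A\frac{1+\cos\pi z}{2}.
\]
This function vanishes at $z=-1,0,1$ and is $3|A|$-Lipschitz in $z$. Hence $|f|\le2|A|\,|\sin\pi z|$. Let $\beta_A$, with $|\beta_A|\le2|A|$, be given by Proposition \ref{balance}.

On $A^\pm$ we have $\phi_A=a_A(1-|z|)+\phi_{A^\pm}$. Therefore
\[
f=\pm a_A\,h(w)\sin\pi w+\phi_{A^\pm},\qquad h(w)=\frac{\sin(\pi w/2)-w}{2\sin\pi w}.
\]
It follows that $[\phi_A]_A=g_A+[\phi_{A^-}]_{A^-}+[\phi_{A^+}]_{A^+}$, where
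\[
g_A=\Bigl[\frac{a_A}{2}\cos\pi z+\beta_A\sin\pi z\Bigr]_A
+\sum_\pm\bigl[\pm a_Ah(w)\sin\pi w-\beta_A\sin\pi z\bigr]_{A^\pm}.
\]
The numerator of $h$ vanishes at $0$ and $\pm1$, so $h$ is analytic in $|w|<2$ and its Taylor coefficients are absolutely summable. Theorem \ref{series} applies to $h-h(0)$, while $h(0)\sin\pi w$ contributes a single term. Together with (\ref{sine}), this shows that $g_A$ is $C|A|$-expandable on $A$.

Since $|[\phi_A]_A|\le2|A|$, iteration gives $[\phi_{S^1}]_{S^1}=\sum_Ag_A$. An arc of $\mathcal{D}_k$ receives coefficients from itself and from its ancestors only. Their total modulus is at most
\[
C\sum_{j\le k}2^{-j}\rho^{k-j}\le C\rho^k\sum_{j\ge0}(8/15)^j .
\]
This bound also justifies collecting the terms.
\done
\end{proof}

\section{Recovery of the Overall Distribution}
Let $W(P,P')=\sup\int\phi\,d(P-P')$ be the Wasserstein distance, the supremum being over real $1$-Lipschitz functions on $S^1$.

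\begin{theorem}\label{main}
There is an absolute constant $C_0$ such that, for all probability distributions $P$ and $P'$ on $S^1$,
\begin{equation}\label{stab}
W(P,P')\le C_0\sum_{k\ge0}\rho^k\sum_{A\in\mathcal{D}_k}\min\{P(A),P'(A)\}\,\bigl|r_A(P)-r_A(P')\bigr| .
\end{equation}
In particular, if $r_A(P)=r_A(P')$ for every dyadic arc charged by both distributions, then $P=P'$.
\end{theorem}
\begin{proof}
Let $R=(P+P')/2$. If $R(A)>0$, then $r_A(R)$ is the average of $r_A(P)$ and $r_A(P')$ with weights proportional to $P(A)$ and $P'(A)$. Thus
\[
\int_A\bigl(e_A-r_A(R)\bigr)\,d(P-P')=\frac{2P(A)P'(A)}{P(A)+P'(A)}\bigl(r_A(P)-r_A(P')\bigr).
\]
The fraction is at most $2\min\{P(A),P'(A)\}$. If $R(A)=0$, the integral vanishes. Expand $\phi$ by Theorem \ref{lip} with $R$ in place of $P$, and integrate term by term against $P-P'$.
\done
\end{proof}

\subsubsection{Remark :} Recovery from finitely many inexact coefficients is a convex problem. Suppose that we are given numbers $\tilde r_A$ with $|\tilde r_A-r_A(P)|\le\epsilon$ on the levels $k<m$. The functional
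\[
J(P')=\sum_{k<m}\rho^k\sum_{A\in\mathcal{D}_k}\Bigl|\int_A(e_A-\tilde r_A)\,dP'\Bigr|
\]
is convex in $P'$, and $J(P)\le16\epsilon$. By (\ref{stab}) and the triangle inequality,
\[
W(P,P')\le C_0\{J(P)+J(P')+32\rho^m\}.
\]
So every $P'$ with $J(P')\le16\epsilon$ lies within $32C_0(\epsilon+\rho^m)$ of $P$.

\section{Detection of Local Features}
In this section $P$ is a reference distribution which is \emph{$\delta$-doubling} for some $\delta>0$, that is, $P(A^\pm)\ge\delta P(A)$ for all dyadic $A$. Every density bounded away from $0$ and $\infty$ is doubling. The uniform distribution has $\delta=1/2$ and $r_A(P)=0$. The distribution $P'$ is arbitrary.

Draw $X$ from $P'$. Let $A_k$ be the arc of $\mathcal{D}_k$ containing $X$, and let $\mathcal{F}_k$ be the $\sigma$-field it generates. Writing $t'_A$ for the splitting ratios of $P'$, we define the $\mathcal{F}_k$-measurable variables
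\[
\Delta_k=|r_{A_k}(P')-r_{A_k}(P)|,\qquad d_k=|t'_{A_k}-t_{A_k}|.
\]
As in \cite{Orponen}, the argument goes through a comparison with the splitting ratios.

\begin{proposition}\label{compare}
For every $k\ge0$, almost surely,
\[
\Delta_k\le2\pi\sum_{j\ge0}2^{-j}\,\E(d_{k+j}\mid\mathcal{F}_k),\qquad
d_k\le\frac2\delta\sum_{j\ge0}\rho^{\,j}\,\E(\Delta_{k+j}\mid\mathcal{F}_k).
\]
\end{proposition}
\begin{proof}
Fix $A\in\mathcal{D}_k$ with $P'(A)>0$. The martingale expansion of $e_A$ under $P$ is
\[
[e_A]_A=\sum_{B\subseteq A}\bigl(Q_{B^+}(e_A)-Q_{B^-}(e_A)\bigr)(I_{B^+}-t_BI_B).
\]
It converges uniformly, and the coefficient of $B$ is at most $2\pi|B|/|A|$ in modulus. Integration against $P'(\cdot\mid A)$ gives the first inequality.

For the second, with $s_A$ as in (\ref{sA}), we have
\[
s_A(I_{A^+}-t_AI_A)=[\sin\pi z]_A-[\sin\pi z]_{A^-}-[\sin\pi z]_{A^+}.
\]
By (\ref{sine}) the right side is $2$-expandable on $A$. The doubling condition gives $Q_{A^\pm}(|w|\le\frac12)\ge\delta$, so $s_A\ge\sqrt2\,\delta\ge\delta$. We again integrate against $P'(\cdot\mid A)$.
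\done
\end{proof}

\subsection{Kullback--Leibler Divergence}
\begin{theorem}\label{KL}
Let $S=\sum_AP'(A)\,|r_A(P')-r_A(P)|^2$, the sum being over all dyadic arcs. Then, with infinite values allowed,
\[
\frac{1}{8\pi^2}\,S\le D(P'\,\|\,P)\le\frac{2^{11}}{\delta^3}\,S .
\]
\end{theorem}
\begin{proof}
For a random sequence $U$ put $\|U\|^2=\E\sum_kU_k^2$, so that $S=\|\Delta\|^2$. Shifts and conditional expectations do not increase this norm. Proposition \ref{compare} and Minkowski's inequality therefore give
\[
\|\Delta\|\le4\pi\|d\|,\qquad\|d\|\le\frac{32}{\delta}\|\Delta\|.
\]
The dyadic arcs generate the Borel sets, so the chain rule gives $D(P'\|P)=\E\sum_k\kappa_k$. Here $\kappa_k$ is the divergence of Bernoulli$(t'_{A_k})$ from Bernoulli$(t_{A_k})$. By Pinsker's inequality and the $\chi^2$ bound,
\begin{equation}\label{kappa}
2d_k^2\le\kappa_k\le\frac{d_k^2}{t_{A_k}(1-t_{A_k})}\le\frac{2d_k^2}{\delta}.
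\end{equation}
Combining the two displays proves the theorem.
\done
\end{proof}

\subsubsection{Remark :} For the empirical distribution $P_n$ of $n$ points, $2nP_n(A)|r_A(P_n)|^2$ is Rayleigh's statistic for the stretched observations in $A$. With $P$ uniform, Theorem \ref{KL} says that the population versions of the local Rayleigh statistics add up, within constant factors, to the divergence from uniformity.

\subsection{Outliers and Singular Parts}
Basu and Sengupta model outliers by a discrete component. The next theorem locates the whole singular component, whether or not it is separated from the rest.

\begin{theorem}\label{sing}
The singular part of $P'$ with respect to $P$ is the restriction of $P'$ to
\[
\Bigl\{x:\ \sum_{A\ni x}|r_A(P')-r_A(P)|^2=\infty\Bigr\}.
\]
\end{theorem}
\begin{proof}
We first show that, almost surely, $\sum\Delta_k^2$ and $\sum d_k^2$ converge or diverge together. Let $(U,V)$ be either $(\Delta,d)$ or $(d,\Delta)$. By Proposition \ref{compare} and the Cauchy--Schwarz inequality, there is a constant $K$, depending on $\delta$, with
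\[
U_k^2\le K\sum_{j\ge0}\rho^{\,j}\,\E(V_{k+j}^2\mid\mathcal{F}_k).
\]
Let $\tau=\inf\{k:\sum_{i\le k}V_i^2>N\}$. Since $\{k<\tau\}\in\mathcal{F}_k$ and $V_i^2\le4$,
\[
\E\sum_{k<\tau}U_k^2\le K\sum_{j\ge0}\rho^{\,j}\,\E\sum_{k<\tau}V_{k+j}^2\le K\sum_{j\ge0}\rho^{\,j}(N+4j)<\infty .
\]
Thus $\sum U_k^2<\infty$ almost surely on $\{\sum V_k^2\le N\}$. Letting $N\to\infty$ proves the claim.

The rest is the argument of Kabanov, Liptser and Shiryaev (1977) \cite{KLS}. Let $L_k=P'(A_k)/P(A_k)$. The singular part of $P'$ is its restriction to $\{\limsup L_k=\infty\}$ \cite[Section 4.3]{Durrett}. We can write
\[
\log L_k=\sum_{j<k}\kappa_j+Y_k,
\]
where $Y$ is a martingale under $P'$. Since $u\log^2u\le(u-1)^2$ for $u>0$, the conditional variance of $Y_{j+1}-Y_j$ is at most $2d_j^2/\delta$.

A square integrable martingale converges almost surely where its conditional variances have a finite sum. Elsewhere it is of smaller order than their partial sums \cite[Section 4.5]{Durrett}. By (\ref{kappa}), $\log L_k$ therefore has a finite limit where $\sum d_k^2<\infty$, and tends to $\infty$ where $\sum d_k^2=\infty$.
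\done
\end{proof}

\subsubsection{Remark :} The convergence half of Theorem \ref{sing} follows, for non-atomic $P'$, from \cite{Orponen}. The divergence half is stronger than the one there, because it uses only two real test functions on each arc.

\subsection{Discontinuities and Edges}
For completeness we record a routine calculation. Suppose that $P'$ has a density $f$ which is $C^2$ up to $x_0$ from each side, with positive limits $a=f(x_0-)$ and $b=f(x_0+)$. Let $A\in\mathcal{D}_k$ contain $x_0$, and let $\theta$ be the fractional part of $2^kx_0$. Taylor's formula gives
\[
r_A(P')=\frac{(a-b)\sin\pi\theta}{\pi\{a\theta+b(1-\theta)\}}\,e^{i\pi\theta}+O(2^{-k}),
\]
and, when $a=b$,
\[
\re\,r_A(P')=2^{-k}\,\frac{f'(x_0+)-f'(x_0-)}{f(x_0)}\,\frac{\sin^2\pi\theta}{2\pi^2}+O(4^{-k}).
\]
If $x_0$ is not a dyadic rational, then $\theta\in[\frac14,\frac34]$ for infinitely many $k$. Along these levels the coefficients distinguish a jump, an edge and a smooth point.

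\section{Counterexamples}
\subsection{Three or More Parts per Arc}
For an integer $b\ge2$, define the $b$-adic coefficients by (\ref{def}), using the arcs $[jb^{-k},(j+1)b^{-k})$ and the functions $e^{2\pi ib^kx}$. Each arc supplies two real equations for $b-1$ unknown ratios. A parameter count thus suggests uniqueness for $b=3$ as well. This is false.

\begin{theorem}\label{three}
For every $b\ge3$ there are two different $C^\infty$ probability densities on $S^1$ with the same $b$-adic coefficients.
\end{theorem}
\begin{proof}
Let $b\ge4$. Take four smooth densities supported in different arcs of the first level. Their mean resultants are four points of the plane, so they are affinely dependent. Hence two different mixtures with positive weights have the same mean resultant. On every smaller arc these mixtures are positive multiples of each other, so all their coefficients agree.

Let $b=3$, and put $y=x-\frac12$. The central arcs $G_k=\{-\frac12\le3^ky<\frac12\}$ are triadic, and $e^{2\pi i3^kx}=-e^{2\pi i3^ky}$. Let $\epsilon_k=1/(k+200)$. By translating and scaling one fixed smooth bump, choose a probability density $\gamma_k(y)$ supported in
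\[
\tfrac12-2\epsilon_k\le3^ky\le\tfrac12-\epsilon_k .
\]
This set lies in the right third of $G_k$. For $j\ge k$ put $a_{kj}=\int\sin(2\pi3^ky)\gamma_j(y)\,dy$. Then
\[
0<a_{kk}\le4\pi\epsilon_k,\qquad a_{k,k+1}\ge\tfrac23,\qquad|a_{kj}|\le1 .
\]
For a sequence $u=(u_k)_{k\ge0}$ with values in $[0,\frac14]$, define
\[
\Phi(u)_k=\frac{a_{kk}}{a_{k,k+1}-a_{k,k+2}u_{k+1}+a_{k,k+3}u_{k+1}u_{k+2}-\cdots}.
\]
The denominator is at least $\frac23-\frac13$, so $0<\Phi(u)_k\le12\pi\epsilon_k<\frac14$. The map $\Phi$ is continuous in the product topology. By the Schauder--Tychonoff theorem it has a fixed point $u$. Put $v_0=1$ and $v_{k+1}=-u_kv_k$. Then
\begin{equation}\label{cancel}
\sum_{j\ge k}a_{kj}v_j=0\quad\textnormal{and}\quad0<|v_k|\le\frac{(12\pi)^k}{k!}\qquad(k\ge0).
\end{equation}
With $Z=4\sum_k|v_k|$, define the probability densities
\[
f_\pm(y)=\frac1Z\sum_{k\ge0}\bigl\{(2|v_k|\pm v_k)\gamma_k(y)+(2|v_k|\mp v_k)\gamma_k(-y)\bigr\}.
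\]
They are different. They are $C^\infty$, because the $C^m$ norm of $\gamma_k$ is $O((3^k/\epsilon_k)^{m+1})$ while $v_k$ decays faster than any exponential.

A triadic arc other than the $G_k$ lies in an outer third of some $G_k$. There $f_+$ and $f_-$ are positive multiples of each other, so their coefficients agree. On $G_k$ the two densities are mirror images, so they have the same mass and the same integral against $\cos(2\pi3^ky)$. Their integrals against $\sin(2\pi3^ky)$ are $\pm\frac2Z\sum_{j\ge k}a_{kj}v_j$, and both vanish by (\ref{cancel}).
\done
\end{proof}

\subsection{One Real Number per Arc}
In the dyadic case the same count suggests that one real number per arc might suffice. This is also false.

\begin{proposition}
Let $H$ be a real, weakly continuous functional on the distributions on $S^1$. There are two mutually singular doubling distributions whose stretched conditional distributions give the same value of $H$ on every dyadic arc.
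\end{proposition}
\begin{proof}
For $0<t<1$, let $P_t$ be the distribution whose splitting ratios all equal $t$. Each of its stretched conditional distributions is again $P_t$. The map $t\mapsto P_t$ is weakly continuous, and on the circle $P_t\to\delta_0$ both as $t\to0$ and as $t\to1$. Thus $H(P_t)$ is continuous and not strictly monotone, so $H(P_t)=H(P_{t'})$ for some $t\ne t'$. The law of large numbers for the binary digits shows that $P_t$ and $P_{t'}$ are mutually singular.
\done
\end{proof}

In particular, Theorems \ref{main}, \ref{KL} and \ref{sing} all fail if $r_A$ is replaced by its real part, its imaginary part or its modulus.

\section{Discussions}
\subsection{Regarding the Rate}
The value $\rho=15/16$ was chosen to keep the proof free of numerical work, and we have not found the best value. No value below $1/2$ is possible in (\ref{stab}). Indeed, the densities $1$ and $1+\cos(2\pi2^kx)$ have the same coefficients on the levels $0,\ldots,k-1$, and their Wasserstein distance is of order $2^{-k}$.

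\subsection{Regarding the Hypotheses}
Example (\ref{wrap}) shows that $W$ cannot be replaced by total variation in Theorem \ref{main}. It also shows that the upper bound of Theorem \ref{KL} cannot hold with one constant for all reference distributions. The identity (\ref{loss}) depends on cutting each arc at its midpoint. We do not know whether uniqueness persists when arcs are cut into two unequal parts.

\section{Conclusion}
The scattered Fourier coefficients lose no information about a circular distribution, whether it is smooth, discrete or singular. They determine it stably in the Wasserstein distance. Relative to a doubling reference, they measure its divergence within constant factors and identify its singular part. This supports the proposal of Basu and Sengupta to treat them as the data. Among all bases, the dyadic one which they chose is the only one for which the coefficients determine the distribution.

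\end{document}
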